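# Backdoors for Default Logic and the Number of Definable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strong backdoor of size $k$ splits a satisfiability instance into $2^k$ easy cases. We show that for Reiter's default logic the corresponding quantity is the number $M$ of Boolean functions definable in the input language. We treat all clause-induced CNF classes that are closed under conjunction and renaming, where the source class has unit clauses of both signs.

For monotone and positive-unit targets, $M$ counts functions on the backdoor. For every $\varepsilon>0$, backdoor evaluation is then equivalent to satisfiability of circuits with $(1\pm\varepsilon)\log M$ inputs, under randomised reductions with overhead $M^{\varepsilon}$. It takes time $M^{1+\varepsilon}$ up to polynomial factors. A randomised algorithm with exponent below 1 exists if and only if one beats exhaustive search for circuit satisfiability by an exponential factor. Here $M$ is $3^k+1$ for literals, $2^{(1+o(1))k^2/2}$ for Krom formulas, and $2^{2^k}$ for CNF.

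For Horn, Krom and all remaining targets, $M$ counts the definable functions on all variables that admit the backdoor. For CNF inputs, each backdoor variable then squares $M$. Time $M^{1+\varepsilon}$ again suffices. This is optimal if rules may have several justifications and satisfiability of polynomial-size CNFs of unbounded width requires nearly exhaustive search.

## 1 Introduction

Default logic [25] adds to classical logic rules that may be used as long as nothing speaks against them. Deciding whether a default theory has a consistent extension is $\Sigma_2^p$-complete [17]. It is therefore natural to look for structure that makes the problem easier.

For satisfiability, backdoors [31] provide such structure. A strong backdoor is a set of $k$ variables such that each of its $2^k$ assignments moves the formula into a tractable target class. Fichte, Meier and Schindler [13] carried this notion over to default logic. An extension may believe a variable, disbelieve it, or leave it open, so they evaluate a backdoor through $3^k$ reducts. They place the evaluation problem in FPT, para-NP or para-$\Delta_2^p$, depending on the target, and ask for lower bounds.

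Behind these results lies a quantitative question: how many cases does a backdoor leave in default logic? The answer is not $3^k$, since the threefold reducts can miss an extension even for $k=1$ (Example 1). An extension can believe $b_1\vee b_2$ without believing either disjunct. Different justifications can also be consistent with it under different values of the backdoor. We show that essentially every definable Boolean function gives a case of its own, and that small theories can make all these cases relevant.

**Related Work.** Fragments of default logic have been classified by the form of their rules [18], by their connectives [7], and by their constraints [10]. Treewidth has been studied as a parameter in [12]. Backdoors for answer set programming [14] also work by generating and checking candidates. A journal version of [13] considers further target classes; our references to numbered statements are to the arXiv version. Exponential running times in the number of variables have been analysed for abduction [21]. Lampis [22] proves equivalences between parameterised problems, including SAT with backdoors, and forms of circuit satisfiability.

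Our proofs use several known ideas:

- the representation of antichains of theories as extensions [23];
- Berkowitz's elimination of negation on a slice [5];
- pairwise independent hashing [30], applied blockwise as in Slepian–Wolf coding [29];
- V. E. Alekseev's coding of hereditary classes by small pieces [3];
- Pippenger's method for counting Horn functions [24].

**Contribution.** The exponential-time hypothesis, long the usual basis for exponential lower bounds, was refuted in 2026 by algorithms for CNFs of bounded width (see [20]). We do not use it. Our main theorems are unconditional algorithms and reductions. They apply to every source class of clauses that has unit clauses of both signs.

1. For monotone and positive-unit targets, a backdoor of size $k$ is worth $(1\pm o(1))\log M(k)$ circuit inputs, where $M(k)$ is the number of functions definable on $k$ variables (Theorem 1). The reductions go in both directions, and one of them is randomised. Hence beating time $M(k)$ by a fixed power for one source class is equivalent to doing so for all of them. It is also equivalent to beating exhaustive search for circuits (Corollary 1).
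2. For all other targets, including Horn and Krom, we give a bound in the backdoor size and the number of remaining variables (Theorem 2). For rules with several justifications, small theories attain it as their number of extensions. For such rules it is also the optimal running time, under a hypothesis on CNFs of unbounded width (Corollary 2).
3. The algorithm and the hardness reduction of item 1 extend to Boolean constraint languages that contain the literals and are closed under substitution, including all such languages of bounded arity (Theorem 3). This ties the cost of default reasoning to non-redundancy.

## 2 Preliminaries

Logarithms are binary. The notation $O^*(\cdot)$ hides factors polynomial in the input size. Hidden constants may depend on the formula classes and on $\varepsilon$.

**Parameterised Complexity.** We refer to [15] for standard notions. A *$p$-reduction* is a randomised algorithm that always maps no-instances to no-instances, and maps yes-instances to yes-instances with probability at least $p$. Two hypotheses appear in the consequences of our reductions. Both concern bounded-error randomised algorithms.

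- *Circuit hypothesis.* For no $\delta>0$ can satisfiability of circuits with $N$ inputs be decided in time $O^*(2^{(1-\delta)N})$.
- *CNF hypothesis.* For every $\delta>0$ there is a $c$ such that satisfiability of CNFs with $N$ variables and $N^c$ clauses of arbitrary width cannot be decided in time $O(2^{(1-\delta)N})$.

The second implies the first. To our knowledge neither has been refuted; see [32] for recent work on the second. We also use the following fact [1], [15, Chapter 3]. A deterministic $O^*(2^{o(N)})$ algorithm for circuit satisfiability, with a computable $o(N)$ term, implies FPT = W[P].

**Propositional Logic.** Clauses contain no complementary literals. A clause has *type* $(p,q)$ if it has $p$ positive and $q$ negative literals. Its *width* is $p+q$.

A *clause class* $\mathcal F$ consists of all CNFs whose clause types lie in a fixed downward closed subset of $\mathbb N^2$ containing $(1,0)$ or $(0,1)$. These are the nontrivial clause-induced classes of [13] that are closed under conjunction and renaming. By Dickson's lemma, such a class has finitely many minimal excluded types.

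The class is *two-signed* if it allows both $(1,0)$ and $(0,1)$. Otherwise it is *one-signed*, and its clauses are all positive or all negative. MONOTONE ($q=0$) and POSITIVE-UNIT ($q=0$, $p\le1$) are one-signed.

Let $U_{\mathcal F}(k)$ be the set of $\mathcal F$-clauses on $k$ given variables. Let $M_{\mathcal F}(k)$ be the number of inequivalent $\mathcal F$-formulas on these variables.

| class | clause types | $\log M_{\mathcal F}(k)$ |
|---|---|---|
| LITERAL | $p+q\le1$ | $\log(3^k+1)$ |
| KROM | $p+q\le2$ | $(1+o(1))\,k^2/2$ [8] |
| $d$-CNF, $d\ge2$ | $p+q\le d$ | $(1+o(1))\binom kd$ [4] |
| HORN | $p\le1$ | $(1+o(1))\binom{k}{\lfloor k/2\rfloor}$ [2] |
| CNF | all | $2^k$ |

*Table 1: Some two-signed classes and their numbers of functions.*

### 2.1 Default Logic

A *default rule* has the form $\frac{\alpha\,:\,\beta_1,\dots,\beta_r}{\gamma}$, with prerequisite $\alpha$, justifications $\beta_i$, and conclusion $\gamma$. This is Reiter's syntax; [13] takes $r=1$. A *default theory* $T=\langle W,D\rangle$ has a finite set $W$ of formulas and a finite set $D$ of rules. It is an *$\mathcal F$-theory* if all its formulas belong to $\mathcal F$.

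**Definition 1** ([25]). A rule is *justified* by a set $E$ of formulas if each of its justifications is consistent with $E$. The set $E$ is a *stable extension* if it is the least deductively closed set that contains $W$ and is closed under the rules justified by $E$.

From now on, *extension* means consistent stable extension. Every extension is the deductive closure $\mathrm{Th}(\cdot)$ of $W$ together with some conclusions.

### 2.2 Implication and Closed Sets

Let $U$ be a finite set of formulas. We identify a subset of $U$ with its conjunction and with its characteristic vector. A subset $X$ is *closed* if it contains every member of $U$ that it implies. Closed sets correspond bijectively to inequivalent conjunctions of members of $U$. At most one of them is inconsistent.

The set $U$ is *independent* if each member is falsified by an assignment that satisfies all other members. In that case all its subsets are closed. For example, distinct clauses of equal width are independent if no variable occurs in them with both signs.

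**Lemma 1** ([16], [26]).

1. *The closed subsets of $U$ can be listed with $O(|U|^2)$ implication tests per set.*
2. *Given $T$ and a formula $\varphi$, polynomially many implication tests decide whether $\mathrm{Th}(\varphi)$ is an extension. The tests involve only conjunctions of $\varphi$, $\bot$ and formulas of $T$.*

*Proof.* For (1), decide the members of $U$ one by one. A partial choice extends to a closed set exactly if the accepted members imply no rejected member. So backtracking can avoid all dead ends. For (2), test consistency and find the justified rules. Then close $W$ under these rules and compare the result with $\varphi$. ∎

## 3 Strong Backdoors

**Definition 2** ([13]). A *threefold reduct* of $T$ with respect to a variable set $B$ treats each $b\in B$ in one of three ways: it sets $b$ to true, sets $b$ to false, or deletes the literals $b,\neg b$ from all clauses. The set $B$ is a *strong $\mathcal F'$-backdoor* if every threefold reduct is an $\mathcal F'$-theory.

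We omit the marker variables that [13] attaches to conclusions in order to record which rules were applied. For a clause class $\mathcal F'$, the definition says that deleting all literals over $B$ leaves only $\mathcal F'$-clauses.

We keep this definition, but we cannot use the reducts for evaluation.

**Example 1.** Let $W=\emptyset$ and $D=\{\frac{\top:b}{x},\frac{\top:\neg b}{y}\}$. Then $\{b\}$ is a strong POSITIVE-UNIT-backdoor, and the only extension is $\mathrm{Th}(x\wedge y)$. In each threefold reduct at least one justification becomes $\bot$. The reducts therefore yield only the candidates $\mathrm{Th}(x)$, $\mathrm{Th}(y)$ and $\mathrm{Th}(\top)$.

Thus Lemma 4 of [13], which states that every extension is among these candidates, is false. The memberships for given backdoors derived from it remain true. For para-NP one can guess the applied rules and use Lemma 1(2). The others follow from Theorem 1 below.

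Our candidates will be closed sets, so we first count them.

**Lemma 2.** *Let $\mathcal F$ be two-signed and put $w=\binom{k}{\lfloor k/2\rfloor}$.*

1. *If $\mathcal F=\mathrm{CNF}$, then $\log M_{\mathcal F}(k)=2^k$.*
2. *Suppose $\mathcal F\ne\mathrm{CNF}$ has unbounded width. Then $\log M_{\mathcal F}(k)=(2+o(1))w$ if $\mathcal F$ contains all positive and all negative clauses, and $\log M_{\mathcal F}(k)=(1+o(1))w$ otherwise.*
3. *If $\mathcal F$ has maximum width $d$, then $\log M_{\mathcal F}(k)=(c+o(1))k^d$ for a constant $c>0$.*

*In each case $U_{\mathcal F}(k)$ has an explicit independent subset of size $\Omega(\log M_{\mathcal F}(k))$.*

*Proof.* (1) Every function has a CNF. The $2^k$ clauses that mention all variables are independent.

(3) Take a type of width $d$. The clauses of this type with positive literals from the first half of the variables and negative literals from the second half are independent. There are $\Omega(k^d)$ of them.

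Shearer's inequality [11] says that if each element of $U$ lies in at least $r$ of the subsets $U_1,\dots,U_k$, then every family $\mathcal X\subseteq2^U$ satisfies $|\mathcal X|^r\le\prod_i|\{X\cap U_i:X\in\mathcal X\}|$. Let $\mathcal X$ be the family of closed sets, and let $U_i$ consist of the clauses avoiding variable $i$. We get $M_{\mathcal F}(k)^{k-d}\le M_{\mathcal F}(k-1)^k$. So $\log M_{\mathcal F}(k)/\binom kd$ is non-increasing, and it has a positive limit.

(2) The class contains all clauses of one sign. Those of width $\lfloor k/2\rfloor$ form an independent set of size $w$. If it contains all positive and all negative clauses, then any subset of two adjacent layers of the Boolean cube is the model set of an $\mathcal F$-formula. This gives both lower bounds.

Since some type is excluded, there is an $a$ with $\min(p,q)\le a$ for all allowed types. If $\mathcal F$ does not contain all positive clauses, we can even arrange $p\le a$, and symmetrically for negative clauses. So it suffices to show that clauses with at most $a$ positive literals define at most $2^{(1+o(1))w}$ functions. For $a=0$ and $a=1$ this is due to Kleitman [19] and V. B. Alekseev [2]. We adapt the method of [24].

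Fix such a function. View assignments as subsets of $[k]$, and call them *zeros* or *ones* according to their value. A zero falsifies some clause, so at most $a$ of its upper neighbours are ones.

Take the standard partition of the cube into $w$ symmetric chains and permute the coordinates uniformly at random. A given lower neighbour of $x$ precedes $x$ on its chain with probability at most $1/|x|$. Call a zero followed on its chain by a one a *rise*, and let $V$ be the number of rises. Then
$$\mathbb E V\le\sum_{y\subseteq[k]}\frac a{|y|+1}=O(2^k/k)=O(wk^{-1/2}).$$

Sample each chain independently with probability $k^{-0.2}$. Let $z(x)$ be the number of lower neighbours of $x$ that are zeros. These lie on distinct chains. *Flag* $x$ if at least $k^{0.4}$ of them lie on sampled chains.

The sum of $z(x)$ over all ones is at most $a2^k$. By Markov's inequality, the expected number of flagged ones is at most $a2^kk^{-0.6}=O(wk^{-0.1})$.

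Next we count the unflagged zeros that are preceded by a zero.

- At most $2^{0.82k}$ points have $|x|<k/4$.
- A point with $z(x)\ge2k^{0.6}$ is unflagged with probability at most $\exp(-k^{0.4}/4)$, by Chernoff's bound.
- Let $L$ be the set of all other zeros. Each is preceded by a zero with probability at most $8k^{-0.4}$, and otherwise it starts a maximal run of zeros on its chain. There are at most $w+V$ such runs, so $|L|=O(w)$. Hence $L$ contributes $O(wk^{-0.4})$ in expectation.

Call a chain *exceptional* if it is sampled, or if it contains a rise, a flagged one, or an unflagged zero preceded by a zero. For some outcome, both $V$ and the number of exceptional chains are $O(wk^{-0.1})$.

Record the permutation, the sets of sampled and of exceptional chains, and the values on the exceptional chains. A chain with $v$ rises needs $O((v+1)\log k)$ bits, so the record has $O(wk^{-0.1}\log k)=o(w)$ bits. It determines all flags.

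On any other chain the zeros form a top segment. The flagged points on it are exactly its zeros, except possibly the lowest one. One further bit per chain therefore determines the function. ∎

For two-signed targets we also have to count functions that involve variables outside the backdoor. Let $B$ and $Y$ be disjoint sets of $k$ and $n$ variables. Let $U_{\mathcal F,\mathcal F'}(k,n)$ consist of the $\mathcal F$-clauses over $B\cup Y$ whose part over $Y$ is an $\mathcal F'$-clause. Let $M_{\mathcal F,\mathcal F'}(k,n)$ be its number of closed sets. We may assume $\mathcal F'\subseteq\mathcal F$, by intersecting the classes.

A CNF can prescribe an arbitrary $\mathcal F'$-formula under each assignment to $B$. Hence
$$M_{\mathrm{CNF},\mathcal F'}(k,n)=M_{\mathcal F'}(n)^{2^k}.\tag{1}$$

In general, increasing $k$ or $n$ by one strictly increases the count, because new literals become available. It at most squares the count, because a function is determined by its two restrictions.

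**Lemma 3.** *Let $\mathcal F,\mathcal F'$ be two-signed and $u=|U_{\mathcal F,\mathcal F'}(k,n)|$. Then $\log M_{\mathcal F,\mathcal F'}(k,n)=\Omega(u^{3/5})$.*

*Proof.* First let $\mathcal F\ne\mathrm{CNF}$, so that $\min(p,q)\le a$ for all its types. Our set of clauses is closed under subclauses. Therefore all widths are less than $\ell=\lfloor\log u\rfloor+1$.

Group the clauses by their types $(p,q)$ on $B$ and $(p',q')$ on $Y$. The largest group has at least $u/\ell^4$ members. It has at most $\ell^{2a}\binom k{p+q}\binom n{p'+q'}$ members. The identity
$$\sum_{i=0}^k\binom ip\binom{k-i}q=\binom{k+1}{p+q+1}$$
gives an $i$ with $\binom ip\binom{k-i}q\ge\binom k{p+q}/\ell$. Allow $i$ variables of $B$ only positively and the others only negatively. Treat $Y$ in the same way. This leaves an independent set of at least $u/\ell^{2a+6}$ clauses.

Now let $\mathcal F=\mathrm{CNF}$. Then $u=3^k|U_{\mathcal F'}(n)|$. We have $\log M_{\mathcal F'}(n)=\Omega(|U_{\mathcal F'}(n)|^{3/5})$, by the first case if $\mathcal F'\neq\mathrm{CNF}$ and by $2\ge3^{3/5}$ otherwise. The claim follows from (1) and $2\ge3^{3/5}$. ∎

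## 4 Backdoor Evaluation

We study the following problem from [13].

> **Problem:** $\mathrm{EvalExt}(\mathcal F\to\mathcal F')$
>
> **Input:** An $\mathcal F$-theory $T$ and a strong $\mathcal F'$-backdoor $B$.
>
> **Parameter:** $k=|B|$.
>
> **Question:** Does $T$ have an extension?

For a one-signed source the problem is polynomial. All satisfiable formulas then share a model, and implication is subsumption. So we consider only two-signed sources.

### 4.1 Closed Sets and Bit Strings

We need to translate between closed sets and bit strings in both directions, losing almost no bits. The translations must be much smaller than a table of all closed sets.

**Lemma 4.** *Let $\mathcal F$ be two-signed, $\varepsilon>0$, $k$ sufficiently large, and $M=M_{\mathcal F}(k)$. In time $O(M^\varepsilon)$ one can build a circuit with at most $(1+\varepsilon)\log M$ inputs that outputs subsets of $U_{\mathcal F}(k)$, such that every $\mathcal F$-formula on the $k$ variables is equivalent to some output.*

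*Proof.* If $\mathcal F\ne\mathrm{LITERAL}$, then $2^{O(k)}=M^{o(1)}$ by Lemma 2, so we can work with truth tables. For LITERAL, implication is trivial. In both cases Lemma 1 lists the tables used below with overhead $M^{o(1)}$.

Suppose the width is unbounded, and fix a large constant $j$. A formula is determined by its $2^j$ restrictions under assignments to the first $j$ variables. The circuit reads each restriction from a table with $M_{\mathcal F}(k-j)$ entries. It assembles the truth table and outputs the implied clauses. By Lemma 2,
$$2^j\log M_{\mathcal F}(k-j)=(1+o(1))\log M.$$
So the number of inputs is as required, and the tables have size $M^{2^{-j}+o(1)}$.

Suppose the maximum width is $d$, and fix a large prime $p$. Distribute the variables evenly over cells indexed by $\mathbb F_p^2$. For each of the $p^d$ polynomials $g$ of degree less than $d$, let $V_g$ be the union of the cells $(i,g(i))$. Then $|V_g|=k/p+O(p)$.

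By interpolation, a clause lies within some $V_g$ if its variables have cells with distinct first coordinates. There are $O(k^d/p)$ other clauses, with a constant independent of $p$.

The circuit uses one input bit for each of these other clauses, and one table entry for the formula on each $V_g$. It outputs the union. By Lemma 2, the number of inputs is
$$p^d(c+o(1))(k/p)^d+O(k^d/p)=(1+O(1/p)+o(1))\log M.$$
The tables have size $M^{p^{-d}+o(1)}$. Taking $j$ or $p$ large enough proves the lemma. ∎

For the other direction, let $U$ have $u$ elements and be partitioned into blocks $U_1,\dots,U_t$. A *random block hash* is drawn in two steps. First choose all of $s_1,m_1,\dots,s_t,m_t$ independently and uniformly from $\{0,\dots,u\}$. Then choose independent uniformly random affine maps $h_i:\mathbb F_2^{U_i}\to\mathbb F_2^{m_i}$. Put
$$h(X)=\big(h_1(X\cap U_1),\dots,h_t(X\cap U_t)\big).$$

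**Lemma 5.** *Let $Q=(2(u+1)^2)^t$, and let $\mathcal X\subseteq2^U$ have at least $2^NQ$ members. Fix $a\in\{0,1\}^N$. With probability at least $1/Q$, we have $\sum_im_i=N$ and some $X\in\mathcal X$ satisfies $h(X)=a$ and $|X\cap U_i|=s_i$ for all $i$.*

*Proof.* Keep only the sets whose vector of block sizes is the most frequent one, say $(s_1^*,\dots,s_t^*)$. Arrange them as the leaves of a tree whose nodes at depth $i$ are the sequences $(X\cap U_1,\dots,X\cap U_i)$.

For $i=t,t-1,\dots,1$, group the nodes at depth $i-1$ by the value of $\lfloor\log(\text{number of children})\rfloor\in\{0,\dots,u\}$. Keep only the leaves below the group that has most leaves, and let $d_i$ be its value. Later rounds remove whole subtrees rooted higher up, so they do not change the degrees of the surviving nodes already treated.

At least $|\mathcal X|/(u+1)^{2t}\ge2^{N+t}$ leaves remain. There are at most $\prod_i2^{d_i+1}$ of them, so $\sum_id_i\ge N$. Fix nonnegative integers $m_i^*\le d_i$ with sum $N$. With probability $(u+1)^{-2t}$ we draw $s_i=s_i^*$ and $m_i=m_i^*$ for all $i$. Assume this happens, and split $a$ accordingly into $a_1,\dots,a_t$.

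Walk down from the root. A node at depth $i-1$ has at least $2^{m_i}$ children. Their values under $h_i$ are uniform and pairwise independent, and they are independent of the walk so far. Let $Z$ count the children with value $a_i$. Its mean $\mu$ is at least 1, and
$$\Pr[Z>0]\ge\frac{\mu^2}{\mathbb EZ^2}\ge\frac{\mu^2}{\mu+\mu^2}\ge\frac12.$$
So the walk reaches a leaf with $h(X)=a$ with probability at least $2^{-t}$. ∎

### 4.2 One-Signed Targets

The next lemma realises any decidable family of equally large consistent closed sets as the extensions of a small theory.

**Lemma 6.** *Let $U$ be a set of $u$ non-tautological CNFs over $B$, let $0\le s\le u$, and let $C$ be a circuit with inputs indexed by $U$. In polynomial time one can build a theory whose extensions correspond bijectively to the consistent closed sets $X$ with $|X|=s$ and $C(X)=1$.*

*Each rule has one justification. Each formula is a member of $U$, a conjunction of literals, or $\bot$. The set $B$ is a strong POSITIVE-UNIT-backdoor.*

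*Proof.* Take a fresh variable $p_c$ for each $c\in U$. Build a monotone circuit of polynomial size over these variables, with a gate $g_c$ for each $c$ that computes
$$\text{“at least }u-s\text{ of the variables }p_{c'},\ c'\ne c,\text{ are true”.}$$
If exactly $u-s$ inputs are true, then $g_c=\neg p_c$. By De Morgan's laws we can therefore add a monotone subcircuit over the $p_c$ and $g_c$ whose output $\mathit{bad}$ equals $\neg C(\{c:p_c=0\})$ on such inputs.

Use a fresh variable for every gate, and let $W=\emptyset$. The rules are as follows.

- For each $c\in U$ and each clause $K$ of $c$, take $\frac{\top:\neg K}{p_c}$.
- For a gate $g=a\wedge b$, take $\frac{a\wedge b:\top}{g}$. For $g=a\vee b$, take $\frac{a:\top}{g}$ and $\frac{b:\top}{g}$. For a constant true gate, take $\frac{\top:\top}{g}$.
- For each $c\in U$, take $\frac{g_c:\top}{c}$.
- Take $\frac{\mathit{bad}:\top}{\bot}$.

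Let $E$ be an extension and put $X=E\cap U$. The set $E$ is generated by members of $U$ and by fresh variables, and these two parts share no variables. So $p_c\in E$ exactly if $c\notin X$. The gate variables in $E$ are exactly the true gates. Moreover, $X$ is the closure of $G=\{c:g_c\text{ is true}\}$.

If $|X|<s$, then more than $u-s$ inputs are true. Hence $G=U$ and $X=U$, a contradiction. If $|X|>s$, then $G=\emptyset$ and $X=\emptyset$, again a contradiction. So $|X|=s$. Since $E$ is consistent, $\mathit{bad}$ is false and $C(X)=1$. The set $X$ determines $E$.

Conversely, let $X$ be as in the statement. Let $E$ be generated by $X$, the variables $p_c$ with $c\notin X$, and the true gates. The rules justified by $E$ derive these $p_c$, then the true gates, then $X$, and nothing more. So $E$ is an extension. ∎

**Theorem 1.** *Let $\mathcal F$ be two-signed and $\mathcal F'$ one-signed. Let $\varepsilon>0$ and $M=M_{\mathcal F}(k)$.*

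1. *The extensions of an $\mathcal F$-theory with a given strong $\mathcal F'$-backdoor of size $k$ can be listed in time $O^*(M^{1+\varepsilon})$.*
2. *For large $k$, $\mathrm{EvalExt}(\mathcal F\to\mathcal F')$ reduces deterministically, in time $O^*(M^\varepsilon)$, to satisfiability of a circuit with at most $(1+\varepsilon)\log M$ inputs.*
3. *For large $k$, satisfiability of circuits with at most $(1-\varepsilon)\log M$ inputs has an $M^{-\varepsilon}$-reduction to $\mathrm{EvalExt}(\mathcal F\to\mathcal F')$ with backdoor size $k$. It runs in time $O^*(M^\varepsilon)$ and produces rules with one justification.*

*Proof.* By symmetry, let the clauses of $\mathcal F'$ be positive. Put $U=U_{\mathcal F}(k)$, over the variables $B$.

All implication tests below take time $O^*(M^{o(1)})$. For $\mathcal F=\mathrm{LITERAL}$ they are polynomial. Otherwise we try the $2^k=M^{o(1)}$ assignments to $B$, each of which leaves positive clauses only.

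(1) For a formula $\varphi$, let $\varphi^B$ result from setting all variables outside $B$ to true. These variables occur only positively. Hence $\varphi\wedge\beta$ is satisfiable exactly if $\varphi^B\wedge\beta^B$ is.

Consider the following test for a set $X\subseteq U$.

> (i) Keep the rules for which every justification $\beta$ makes $X\wedge\beta^B$ satisfiable.
>
> (ii) Close $W$ under these rules, obtaining a formula $\varphi_X$.
>
> (iii) Accept if $\mathrm{Th}(\varphi_X)$ is an extension and $\varphi_X^B\equiv X$.

Let $\mathrm{Th}(\varphi)$ be an extension, where $\varphi$ is the conjunction of $W$ and some conclusions. Then $\varphi^B$ is an $\mathcal F$-formula over $B$. For any $X\equiv\varphi^B$, step (i) keeps exactly the justified rules. So $\varphi_X\equiv\varphi$, and the test accepts. Running the test on all closed sets, by Lemma 1, lists each extension once.

(2) Convert the test into a circuit and feed it with the output of the circuit from Lemma 4, applied with a smaller $\varepsilon$.

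(3) Let $C$ have $N\le(1-\varepsilon)\log M$ inputs. Draw a random block hash on $U$ with $t=1$. If $m_1=N$, apply Lemma 6 to $s_1$ and the circuit $C\circ h$. Otherwise apply it to an unsatisfiable circuit.

If $C$ is unsatisfiable, the theory has no extension. Suppose $C(a)=1$. There are at least $M-1$ consistent closed sets, and $Q=2(|U|+1)^2=M^{o(1)}$. So Lemma 5 applies, and an extension exists with probability at least $1/Q\ge M^{-\varepsilon}$. ∎

The inputs of a circuit form a strong backdoor of its Tseitin encoding with respect to unit propagation. Conversely, evaluating such a backdoor is a circuit satisfiability problem. Theorem 1 thus says that $k$ backdoor variables in default logic are worth $(1\pm o(1))\log M_{\mathcal F}(k)$ backdoor variables in SAT.

**Corollary 1.** *Let $\mathcal F$, $\mathcal F'$ and $M$ be as in Theorem 1, and consider $\mathrm{EvalExt}(\mathcal F\to\mathcal F')$.*

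1. *It has a randomised $O^*(M^{1-\varepsilon})$ algorithm for some $\varepsilon>0$ if and only if the circuit hypothesis fails.*
2. *Let $\mathcal F$ have bounded width. The infimum of all $e$ for which it has a randomised $O^*(M^e)$ algorithm equals the infimum of all $e$ for which circuit satisfiability has a randomised $O^*(2^{eN})$ algorithm.*
3. *It has no deterministic $O^*(M^{o(1)})$ algorithm, with a computable $o(1)$ term, unless FPT = W[P].*

*Proof.* Apply Theorem 1(2) with a small $\eta$ in place of $\varepsilon$. An $O^*(2^{eN})$ algorithm for circuits then gives an $O^*(M^{e+O(\eta)})$ algorithm for evaluation. This proves one direction of (1) and of (2).

For the other direction of (1), suppose evaluation takes time $O(M^{1-\varepsilon}|T|^b)$, with $\varepsilon<1$. Given a circuit with $N$ inputs, find the largest $k$ with $M_{\mathcal F}(k)\le2^{N/4}$, by listing closed sets for $k=1,2,\dots$. The count at most squares in each step. So this takes time $2^{N/2+o(N)}$, and $M=M_{\mathcal F}(k)>2^{N/8}$.

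Put $\eta=\varepsilon/(2b+4)$ and $N'=\lfloor(1-\eta)\log M\rfloor$. For each assignment to the first $N-N'$ inputs, run the reduction of Theorem 1(3) $O(M^\eta)$ times. Solve the resulting instances, reducing the error by repetition. The total time is
$$O^*\big(2^{N-N'}M^{\eta}M^{1-\varepsilon+b\eta}\big)=O^*\big(2^NM^{-\varepsilon/2}\big)=O^*\big(2^{(1-\varepsilon/16)N}\big).$$

For the other direction of (2), Lemma 2(3) lets us choose $k$ with $N\le(1-\eta)\log M\le(1+\eta)N$. Theorem 1(3) then turns an $O^*(M^e)$ algorithm into an $O^*(2^{(e+O(\eta))N})$ algorithm for circuits.

For (3), take the least $k$ for which the independent set of Lemma 2 has more than $N$ members. Then $\log M=O(N)$. Let $U$ consist of $N$ of these members. Every subset of $U$ is consistent and closed. Lemma 6, applied for $s=0,\dots,N$, reduces a circuit with $N$ inputs to $N+1$ evaluation instances of polynomial size. So circuit satisfiability would take time $O^*(2^{o(N)})$. ∎

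### 4.3 Two-Signed Targets

For two-signed targets, extension existence is NP-hard already when $k=0$ [18]. We therefore measure the cost in both $k$ and the number $n$ of variables outside the backdoor. The lower bound can no longer use auxiliary variables, because they would count towards $n$. This is where we need several blocks in Lemma 5.

Call an $\mathcal F$-theory a *$(k,n)$-theory* if it comes with a strong $\mathcal F'$-backdoor of size $k$ and has $n$ further variables.

**Theorem 2.** *Let $\mathcal F,\mathcal F'$ be two-signed, $\varepsilon>0$, and $M=M_{\mathcal F,\mathcal F'}(k,n)$. Rules may have several justifications.*

1. *The extensions of a $(k,n)$-theory can be listed in time $O^*(M^{1+\varepsilon})$. There are at most $M$ of them.*
2. *For large $k+n$, some $(k,n)$-theory of size at most $M^\varepsilon$ has at least $M^{1-\varepsilon}$ extensions.*
3. *For large $k+n$, satisfiability of CNFs with $N\le(1-\varepsilon)\log M$ variables and width at most $N^{1/7}$ has an $M^{-\varepsilon}$-reduction to extension existence for $(k,n)$-theories. It runs in time $O^*(M^\varepsilon)$.*

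*Proof.* Put $U=U_{\mathcal F,\mathcal F'}(k,n)$ and $u=|U|$. By Lemma 3, $u=O((\log M)^{5/3})$.

(1) Every extension is $\mathrm{Th}(X)$ for a closed set $X$. By Lemma 1, it remains to bound the cost of an implication test.

- If $\mathcal F'\neq\mathrm{LITERAL}$, then $\log M=\Omega((k+n)^2)$ by Lemma 2. We can afford all $2^{k+n}$ assignments.
- If $\mathcal F'=\mathrm{LITERAL}\ne\mathcal F$, then $\log M=\Omega(k^2)$. We can afford all assignments to the backdoor, and each leaves only literals.
- If both classes are LITERAL, the test is polynomial.

(2) Partition $U$ into $t\le\lceil\sqrt u\,\rceil$ blocks of size at most $\lceil\sqrt u\,\rceil$, and fix sizes $s_1,\dots,s_t$. For $P\subseteq U_i$, let $J(i,P)$ be the list of justifications consisting of $\top$ and of $\neg c$ for each $c\in U_i\setminus P$. Each $\neg c$ is a conjunction of literals, which both classes allow.

Let $W=\emptyset$. For every $i$ and every $P\subseteq U_i$, take the rule
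$$\frac{\top:J(i,P)}{\bigwedge P}\quad\text{if }|P|=s_i,\qquad\qquad\frac{\bigwedge P:J(i,P)}{\bot}\quad\text{if }|P|\ne s_i.$$

We claim that the extensions are exactly the sets $\mathrm{Th}(X)$, where $X$ is consistent and closed and $|X\cap U_i|=s_i$ for all $i$.

To see this, let $E$ be consistent and deductively closed, and put $X=E\cap U$. The rule for $(i,P)$ is justified exactly if $X\cap U_i\subseteq P$. So a rule of the second kind is justified and has its prerequisite in $E$ exactly if $P=X\cap U_i$. Hence every extension has the prescribed block sizes.

Suppose now that $X$ has these sizes. Then the justified rules of the first kind are exactly those with $P=X\cap U_i$. Together they derive $X$, and no rule of the second kind applies to $\mathrm{Th}(X)$. So $E$ is an extension exactly if $E=\mathrm{Th}(X)$. This proves the claim.

The theory has size $2^{O(\sqrt u)}=M^{o(1)}$. For the best choice of sizes it has at least $(M-1)/(u+1)^t=M^{1-o(1)}$ extensions.

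(3) Let $\psi$ be the given CNF. Draw a random block hash, and build the theory above for the sizes drawn. If $\sum_im_i\ne N$, add the rule $\frac{\top:\top}{\bot}$ and stop. Otherwise identify the variables of $\psi$ with the output bits of $h$.

A clause of $\psi$ depends on $r\le N^{1/7}$ blocks $i_1,\dots,i_r$. Consider each choice of sets $P_j\subseteq U_{i_j}$ with $|P_j|=s_{i_j}$ whose hash values falsify the clause. For each such choice add the rule
$$\frac{\bigwedge(P_1\cup\dots\cup P_r):\top}{\bot}.$$

For $X$ with the prescribed sizes, $P_j\subseteq X$ forces $P_j=X\cap U_{i_j}$. Rules with conclusion $\bot$ create no new extensions. So the extensions that remain are exactly those with $h(X)\models\psi$.

The number of rules per clause is at most
$$2^{N^{1/7}\lceil\sqrt u\rceil}=2^{O((\log M)^{1/7+5/6})}=M^{o(1)}.$$
Also $\log Q=O(\sqrt u\log u)=o(\log M)$. Lemma 5, applied to the consistent closed sets and a model of $\psi$, gives the success probability. ∎

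**Corollary 2.** *Assume the CNF hypothesis, and let rules have several justifications. Fix two-signed classes $\mathcal F,\mathcal F'$ and an infinite polynomial-time computable sequence of pairs $(k,n)$ in which each step increases $k$ or $n$ by one. For no $\varepsilon>0$ can extension existence for these $(k,n)$-theories be decided in time $O^*(M_{\mathcal F,\mathcal F'}(k,n)^{1-\varepsilon})$.*

*Proof.* Take a CNF with $N$ variables and $s\le N^c$ clauses, and put $q=\lfloor N^{1/8}\rfloor$. Following Schuler [27], branch on a clause with more than $q$ literals. Either shorten it to its first $q$ literals, or set these literals to false.

The second option is taken at most $N/q$ times on a branch. So we obtain at most $(s+1)^{N/q}=2^{o(N)}$ formulas of width at most $q$. The input is satisfiable exactly if one of them is.

Treat each formula as in the proof of Corollary 1(1), moving along the given sequence and using Theorem 2(3). The width condition holds for large $N$ because $N'=\Theta(N)$. The total time is $2^{(1-\varepsilon/16+o(1))N}$. The saving does not depend on $c$, which contradicts the hypothesis. ∎

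By equation (1), for CNF inputs every backdoor variable squares this bound, whereas in SAT it doubles the running time. As $n\to\infty$, the bound is $2^{(1+o(1))2^kn^2/2}$ for the target KROM, and $2^{(1+o(1))2^k\binom{n}{\lfloor n/2\rfloor}}$ for the target HORN.

### 4.4 Constraint Languages

A *constraint language* $\Gamma$ is a set of Boolean functions that contains the literals and is closed under substituting variables and constants. We require that its members on $k$ variables can be listed in time $2^{O(k)}$. This holds for every language of bounded arity, and for parity equations of arbitrary length.

A *$\Gamma$-formula* is a conjunction of members of $\Gamma$, each written as the CNF of its prime implicates. Let $M_\Gamma(k)$ be the number of inequivalent $\Gamma$-formulas on $k$ variables.

**Theorem 3.** *Parts (1) and (3) of Theorem 1 hold for every constraint language $\Gamma$ as source, with $M=M_\Gamma(k)$. So for one-signed targets, evaluation takes time $O^*(M^{1+\varepsilon})$ and, under the circuit hypothesis, not $O^*(M^{1-\varepsilon})$. Moreover, $\log M_\Gamma(k)=\Omega(k\log k)$ unless every satisfiable member of $\Gamma$ is a conjunction of literals.*

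*Proof.* In the exceptional case the $\Gamma$-formulas are those of LITERAL, and we are done.

Otherwise some $r$-ary $R\in\Gamma$ has a model set that is not the product of its coordinate projections. After reordering coordinates, there are a bit $v$ and tuples $a,a'$ with
$$R(v,a)=1,\qquad R(1-v,a)=0,\qquad R(1-v,a')=1.$$
Put $g=\lfloor k/r\rfloor$. Take variables $x_1,\dots,x_g$ and disjoint tuples $\bar y_1,\dots,\bar y_g$ of further variables. For each permutation $\pi$ consider $\bigwedge_iR(x_{\pi(i)},\bar y_i)$.

Set $\bar y_i=a$ and $x_l=v$. Set all other tuples to $a'$ and all other $x$-variables to $1-v$. This assignment satisfies the formula exactly if $\pi(i)=l$. Hence $M_\Gamma(k)\ge g!$, and so $2^{O(k)}=M^{o(1)}$.

Let $U$ consist of the non-tautological members of $\Gamma$ over $B$. The proofs of Theorem 1(1), Theorem 1(3), and the lower bound in Corollary 1(1) use only three properties:

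- the size of $U$ and the overhead of an implication test are $M^{o(1)}$;
- $\varphi^B$ is equivalent to a formula of the language;
- $M_\Gamma(k)<M_\Gamma(k+1)\le M_\Gamma(k)^2$.

The first follows from $2^{O(k)}=M^{o(1)}$. The others follow from closure under constants and the presence of literals. ∎

The *non-redundancy* $\mathrm{NRD}_\Gamma(k)$ is the largest size of an independent set of constraints on $k$ variables [6]. It is known to govern sparsification [9] and streaming [28] of constraint satisfaction problems.

**Corollary 3.** *Let $\Gamma$ have bounded arity and let the target be one-signed. Then evaluation takes time $O^*(2^{O(\mathrm{NRD}_\Gamma(k)\log k)})$. Under the circuit hypothesis, time $O^*(2^{(1-\varepsilon)\mathrm{NRD}_\Gamma(k)})$ is impossible for every $\varepsilon>0$, and time $O^*(2^{O(k)})$ is possible only for the language of literals and their conjunctions.*

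*Proof.* The subsets of an independent set are inequivalent. Every formula is equivalent to an independent subset of its constraints. Hence
$$2^{\mathrm{NRD}_\Gamma(k)}\le M_\Gamma(k)\le k^{O(\mathrm{NRD}_\Gamma(k))}$$
for $k\geq 2$. Apply Theorem 3. ∎

## 5 Backdoor Detection

The listing algorithms do not need the backdoor as part of the input. The following observation extends the detection results of [13] to all clause classes.

**Proposition 1.** *For every clause class $\mathcal F'$, a smallest strong $\mathcal F'$-backdoor can be found in time $O^*(2^{O(k)})$, where $k$ is its size. For LITERAL-theories, polynomial time suffices.*

*Proof.* The minimal excluded types of $\mathcal F'$ have width at most some constant $d$. If the current set is not a backdoor, some clause has a subclause of such a type that avoids the set. Every backdoor contains one of its at most $d$ variables. Branch on these variables, with increasing depth limits. In a LITERAL-theory the subclause has one variable, so there is no branching. ∎

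For every source other than LITERAL we have $\log M=\Omega(k\log k)$, so detection takes time $O^*(M^\varepsilon)$. The listing bounds of Theorems 1–3 therefore also hold when $k$ is the size of a smallest backdoor and no backdoor is given.

## 6 Conclusion

The number of cases that a strong backdoor leaves in default logic is governed by the number of definable Boolean functions. The value $3^k$ is right for the language of literals. For monotone and positive-unit targets and every two-signed clause class as source, evaluation is equivalent to circuit satisfiability with asymptotically the logarithm of this number as its number of inputs. This equivalence does not depend on any hypothesis.

Two questions remain. For general constraint languages we have the reduction from circuits, but no analogue of Lemma 4 and hence no converse. For two-signed targets our lower bounds use several justifications per rule, and we do not know the exact exponent when only one is allowed.
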